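# Monte Carlo algorithms and deep neural network approximations: a general transfer theorem and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most proofs that deep neural networks (DNNs) approximate solutions of partial differential equations (PDEs) without the curse of dimensionality imitate a Monte Carlo algorithm. Grohs, Jentzen, and Salimova asked for a general theorem which turns any such algorithm into DNN approximations. We prove such a theorem, together with a converse, for all polynomially well-posed, translation invariant problems with bounded Lipschitz data. The algorithm may be nonlinear, adaptive, discontinuous, and numerically unstable. No Lipschitz or growth bounds are required of the networks which approximate the data, and the conclusion holds in the uniform norm. Conversely, for every such problem we construct an activation function, arbitrarily close to the rectifier, and efficiently approximable data with the following property. In every dimension and at every accuracy, a network for the solution needs at least as many neurons as the best Monte Carlo algorithm needs function evaluations, whatever its depth and weights. Thus an approximation theorem which does not depend on the activation function can hold only for problems which are tractable for Monte Carlo algorithms. If one fixed auxiliary activation function is allowed, the two properties are equivalent. We apply the results to Kolmogorov PDEs and to a Hamilton–Jacobi–Bellman PDE.

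**Contents**

1. Introduction
2. Artificial neural network (ANN) calculus
3. Activation functions which store tables
4. From Monte Carlo algorithms to DNN approximations
5. From DNN approximations to Monte Carlo algorithms
6. Partial differential equations (PDEs)

## 1 Introduction

Deep neural networks (DNNs) have become a standard tool for high-dimensional partial differential equations (PDEs); see, e.g., [4]. Much of the mathematical support for this practice has the following form: if the data of a PDE can be approximated by DNNs of size polynomial in the dimension $d$ and the reciprocal accuracy $1/\varepsilon$, then so can the solution. The references [8, 9, 11, 16] treat linear Kolmogorov PDEs, the references [14, 23] treat semilinear heat equations, and the reference [17] treats elliptic PDEs. Each takes a Monte Carlo algorithm, freezes its random numbers, replaces the data by networks, and estimates the resulting perturbation.

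Grohs, Jentzen, and Salimova [11] asked whether *every* Monte Carlo scheme which avoids the curse of dimensionality leads to DNNs which avoid it. As a first step they considered one-step recursions, under Lipschitz and growth hypotheses on both the scheme and the networks. Their framework does not depend on the activation function. This suggests a second question. Can a result of this generality hold for a problem which no Monte Carlo algorithm solves efficiently?

In this article we answer both questions for well-posed, translation invariant problems. The main results are Theorem 4.4, which converts algorithms into networks, and Theorem 5.2, which converts lower bounds for algorithms into lower bounds for networks. Theorem 1.1 illustrates them in a special case.

We write $\mathfrak r(t)=\max\{t,0\}$ and $Q_R=[-R,R]^d$. A sequence of functions $g_d$ on $\mathbb R^d$ is *$a$-approximable* if, for some $c$ and all $d\in\mathbb N$, $\varepsilon\in(0,1]$, a network with activation $a$ and at most $(2d/\varepsilon)^c$ neurons is uniformly within $\varepsilon$ of $g_d$ on $Q_{1/\varepsilon}$.

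**Theorem 1.1.** *Let $\kappa\in\mathbb N$ and $\delta\in(0,1)$. For $d\in\mathbb N$ let $F_d$ be the set of functions $\mathbb R^d\to[-1,1]$ with Euclidean Lipschitz constant at most $1$. Let $\Lambda_d\colon F_d\to[-1,1]$ satisfy for all $\varepsilon\in(0,1]$, $R=(2d/\varepsilon)^\kappa$, and $f,g\in F_d$ that*
$$\sup\nolimits_{Q_R}|f-g|\le 1/R\quad\Longrightarrow\quad|\Lambda_d(f)-\Lambda_d(g)|\le\varepsilon. \tag{1.1}$$
*Let $(S_df)(x)=\Lambda_d(f(x+\cdot))$. Let $\mathfrak n(d,\varepsilon)$ be the least number of evaluations of $f$ with which a Monte Carlo algorithm computes $\Lambda_d(f)$ within $\varepsilon$, with probability at least $3/4$, for every $f\in F_d$. Then the following hold.*

*(i) Suppose that such algorithms exist which work in finite precision and in time polynomial in $d$ and $1/\varepsilon$. Let $a$ be the rectifier, leaky rectifier, softplus, GELU, or $\tanh$. Then $(S_df_d)$ is $a$-approximable for all $a$-approximable data $f_d\in F_d$. For the last three activations, polynomial time with exact real operations $+,-,\times,/,<$ suffices.*

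*(ii) There exist $c\in\mathbb N$, a function $a$ such that $a-\mathfrak r$ is bounded by $\delta$ and $\delta$-Lipschitz, and $a$-approximable data $f_d\in F_d$ with the following property. For all $d\in\mathbb N$ and $\varepsilon\in(0,1]$, every network with activation $a$ which is within $\varepsilon$ of $S_df_d$ on $Q_{(2d/\varepsilon)^c}$ has at least $\mathfrak n(d,8\varepsilon)$ neurons.*

*(iii) The function $\mathfrak n$ is polynomially bounded in $d$ and $1/\varepsilon$ if and only if one of the perturbed rectifiers $a_\sigma$ in (3.1) has the following property. For every continuous $a$ and all $a$-approximable data $f_d\in F_d$, the sequence $(S_df_d)$ is approximable by networks with the two activations $a$ and $a_\sigma$.*

Theorem 1.1 follows from Theorem 4.4 and Corollary 5.3, which also allow vector-valued data. We comment on the objects in it. The function $f$ collects the data of an equation, and $S_df$ is its solution, for instance at a final time. A uniquely solvable equation on $\mathbb R^d$ which depends on $x$ only through its data has this translation invariant form. Condition (1.1) concerns the equation, not the algorithm, and it cannot be dropped (Remark 4.5).

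Polynomial boundedness of $\mathfrak n$ is polynomial tractability in the randomized setting of information-based complexity [24]. That notion charges nothing for computations between evaluations. The auxiliary activation $a_\sigma$ stores these computations, which do not depend on the data. It cannot be omitted from item (iii) (Remark 4.5). For a single activation, our sufficient condition therefore counts all operations, whereas our necessary condition counts only evaluations.

The activation in item (ii) is constructed for the problem at hand. We claim no such lower bound for the rectifier itself. Item (ii) shows that a positive result for an intractable problem must use a property of the rectifier which arbitrarily small Lipschitz perturbations destroy. As in [11], weights are unrestricted throughout.

We next compare with related work. Networks are known to emulate finite-precision circuits, including randomized Boolean circuits [19, 26], and real-valued circuits [18]. Those results start from a complete circuit for the target function. A PDE solver also calls data which are merely approximable, and its guarantee is lost once the approximations leave the data class. Lemma 4.3 removes this obstacle. It is a polynomial-size counterpart of the density of Lipschitz networks [5]. Theorem 5.1 in [20] treats single expectations in $L^p$. The lower bounds in [10] concern shallow networks, and those in [6, 12] concern algorithms whose input is a network or close to one. We know of no earlier result like item (ii) or (iii). No result of [11] is used below. We note that Lemma 2.1 in its August 2019 version uses the bound $1+\alpha+\dots+\alpha^{n-1}\le e^\alpha$, which fails for $\alpha=1$, $n=3$.

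Several known ideas enter the proofs. We fix random numbers as in Adleman [1], use medians as in [21], and exchange activations as in [29]. Storing information in an activation goes back to Maiorov and Pinkus [22], and item (ii) is in the spirit of relativization [2]. Its proof uses Yao's minimax principle [28], sign counting [7, 27], and the method of defeating advice by many independent instances [3, 13, 15]. The particular difficulty is that an activation which stores infinitely much information may make networks of fixed size universal, as in [22]. Lemma 3.1 prevents this. It uses rapidly growing integers in place of algebraically independent numbers, a device due to Strassen [25].

The article is structured as follows. Section 2 provides the network calculus, and Section 3 constructs and analyzes the activations $a_\sigma$. Section 4 proves the transfer theorem, and Section 5 proves its converse. Section 6 applies both to PDEs.

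## 2 Artificial neural network (ANN) calculus

In this section we show in Lemma 2.4 that networks execute programs on finite sets of inputs, and in Lemma 2.5 that accuracy on a grid suffices. Throughout the article $|\cdot|$ is the largest absolute entry of a vector or matrix, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Without further specification, *polynomial* means bounded by $(2d/\varepsilon)^c$ with $c$ independent of $d$ and $\varepsilon$.

### 2.1 ANNs and activation functions

**Definition 2.1 (ANNs).** Let $\mathcal A\subseteq C(\mathbb R,\mathbb R)$. An *$\mathcal A$-network with $n$ neurons* is a map $\Phi\colon\mathbb R^d\to\mathbb R^k$ given by
$$y_j=a_j\big(\ell_j(x,y_1,\dots,y_{j-1})\big)\quad(1\le j\le n),\qquad \Phi(x)=\ell_{n+1}(x,y_1,\dots,y_n),$$
where $a_j\in\mathcal A$ and the maps $\ell_j$ are affine. We call the value of $\ell_j$ the *argument* of neuron $j$. A sequence $g_d\colon\mathbb R^d\to\mathbb R^{k_d}$ is *$\mathcal A$-approximable* if for all $d\in\mathbb N$ and $\varepsilon\in(0,1]$ an $\mathcal A$-network $\Phi$ with polynomially many neurons satisfies $|\Phi-g_d|\le\varepsilon$ on $Q_{1/\varepsilon}$. We write $a$ for $\{a\}$.

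**Definition 2.2 (Admissible activations).** A function $a\in C(\mathbb R,\mathbb R)$ is *admissible* if $\mathfrak r$ is a locally uniform limit of $a$-networks with a bounded number of neurons. It is *curved* if, in addition, the same holds for $t\mapsto t^2$.

If $a(t)/t$ tends to $1$ at $+\infty$ and to $\alpha\in[0,1)$ at $-\infty$, then $a(\lambda t)/\lambda-\alpha t\to(1-\alpha)\mathfrak r(t)$ as $\lambda\to\infty$. Hence $a$ is admissible. If $a$ is $C^2$ near a point where $a''\ne0$, then second differences give the square, and hence products. Moreover, $t(1+\tanh(\lambda t))/2\to\mathfrak r(t)$. Thus the five activations in Theorem 1.1(i) are admissible, and the last three are curved.

The layered networks of [11] are special cases of Definition 2.1 and have more parameters than neurons. Conversely, if $a$ has a nonzero derivative somewhere, then one neuron approximates the identity on compact sets. Every network above is then a locally uniform limit of layered networks with $O((n+d+k)^3)$ parameters.

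### 2.2 Programs

**Definition 2.3 (Programs).** A *program of length $s$* is a list of $s$ instructions. Each computes a real number from the input coordinates and earlier results. An *additive* program may use

- real constants, sums $y+y'$, and multiples $\gamma y$ with a constant $\gamma\in\mathbb R$,
- *selections* $y'\,\mathbf 1_{y>0}$, and
- components of $f(y_1,\dots,y_d)$, where $f$ is one of finitely many given *subroutines*.

An *arithmetic* program may also use $yy'$ and $y/y'$, with $y/0=0$.

Additive programs implement comparisons and Boolean gates. With polynomial overhead they can therefore sort, take medians, and carry out any computation on bits. With $O(\ell)$ instructions they find the binary digits of $\lfloor y\rfloor$ for $|y|<2^\ell$, or multiply a real number by an integer of modulus less than $2^\ell$. Branches and loops with a bounded number of steps are unrolled by selections, again with polynomial overhead. Thus additive programs include finite-precision algorithms, and arithmetic programs include algorithms in the real-number model with the operations $+,-,\times,/,<$.

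### 2.3 ANN representation results

**Lemma 2.4.** *Let $X\subseteq\mathbb R^d$ be finite. Consider a program of length $s$ without divisions, whose subroutines are $\mathcal A$-networks with at most $n$ neurons. Assume that $\mathcal A$ contains an admissible function, and a curved one if the program uses products. Then the output of the program is a uniform limit on $X$ of $\mathcal A$-networks with at most $Cs(n+1)$ neurons, where $C$ depends only on $\mathcal A$.*

*Proof of Lemma 2.4.* Only finitely many numbers occur in the computations with inputs in $X$. For all of them and sufficiently large $\lambda$ we have
$$b:=\mathbf 1_{y>0}=\mathfrak r(\lambda y)-\mathfrak r(\lambda y-1),\qquad by'=\mathfrak r(y'+\lambda(b-1))-\mathfrak r(-y'+\lambda(b-1)).$$
Also $4yy'=(y+y')^2-(y-y')^2$. Hence the program agrees on $X$ with a network whose additional activations are $\mathfrak r$ and, if necessary, the square. Replace these by the approximations from Definition 2.2. Locally uniform convergence of continuous maps is preserved under composition, and the assertion follows. ∎

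**Lemma 2.5.** *Let $\mathcal A$ contain an admissible function, and let $R\ge1$, $\beta\in(0,1]$, $\varepsilon,\varepsilon'>0$. Let $u\colon\mathbb R^d\to\mathbb R$ satisfy $|u(x)-u(x')|\le\varepsilon$ whenever $|x-x'|\le\beta$. Let $\Phi$ be an $\mathcal A$-network with $n$ neurons such that $|\Phi-u|\le\varepsilon'$ on $\beta\mathbb Z^d\cap Q_{R+1}$. Then an $\mathcal A$-network with at most $Cd^2(n+\log_2(2R/\beta))$ neurons is within $2\varepsilon+\varepsilon'$ of $u$ on $Q_R$, where $C$ depends only on $\mathcal A$.*

*Proof of Lemma 2.5.* Let $\eta=1/(2d+1)$. Call a number *safe* if its fractional part is at most $1-\eta$. For safe $y$ and $b\in\mathbb Z$ we have
$$\mathbf 1_{y\ge b}=\mathfrak r((y-b)/\eta+1)-\mathfrak r((y-b)/\eta).$$
Binary search therefore gives an $\mathfrak r$-network $\phi$ with $O(\log_2(2R/\beta))$ neurons such that $\phi(y)=\lfloor y\rfloor$ for all safe $y$ with $|y|\le R/\beta+1$.

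For $x\in Q_R$ and $0\le j\le2d$ let $\pi_j(x)=(\beta\phi(x_i/\beta+j\eta))_{i\le d}$. For each $i$, the number $x_i/\beta+j\eta$ is unsafe for at most one $j$. Thus for at least $d+1$ indices $j$, the point $\pi_j(x)$ is a grid point within $\beta$ of $x$. The median of the numbers $\Phi(\pi_j(x))$ is consequently within $\varepsilon+\varepsilon'$ of $u(x)$. Sorting computes this median with $O(d^2)$ rectifier neurons. Finally, replace the added rectifiers as in Lemma 2.4, at the price of an error of at most $\varepsilon$ on $Q_R$. ∎

## 3 Activation functions which store tables

In this section we store an arbitrary sequence of bits in a perturbation of the rectifier. By Lemma 3.1 the bits can be read efficiently, yet small networks cannot exploit the remote ones, however large their weights. Proposition 3.2 deduces that such networks behave like a small family of decision trees.

Fix $\delta\in(0,1)$. Let $W$ be the set of nonempty binary words. A *table* is a map $\sigma\colon W\to\{0,1\}$. Given distinct even integers $p_w\ge1+1/\delta$, called *addresses*, we put
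$$a_\sigma(t)=\mathfrak r(t)+\delta\sum_{w\in W}\sigma(w)\max\{0,1-|t-p_w|\}.\tag{3.1}$$
The function $a_\sigma$ is nondecreasing and admissible. The difference $a_\sigma-\mathfrak r$ is bounded by $\delta$, is $\delta$-Lipschitz, and vanishes on $(-\infty,1/\delta]$. Moreover,
$$\sigma(w)=(a_\sigma(p_w)-p_w)/\delta.\tag{3.2}$$

Let $\mathbb G_{d,s}=\mathbb Z^d\cap[-2^s,2^s]^d$. A neuron *visits* $w$ on $\mathbb G_{d,s}$ if its argument lies in $(p_w-1,p_w+1)$ for some input in $\mathbb G_{d,s}$.

### 3.1 Construction of the addresses

**Lemma 3.1.** *The addresses can be chosen such that the following hold.*

*(i) For every $\ell\in\mathbb N$, an additive program of length polynomial in $\ell$ computes $w\mapsto p_w$ on $\{0,1\}^\ell$.*

*(ii) Let $d\le s$. Consider a network on $\mathbb R^d$ with at most $s$ neurons, each having an activation of the form (3.1). Then its neurons together visit on $\mathbb G_{d,s}$ at most $2s^3$ words of length greater than $2s^3$.*

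*Proof of Lemma 3.1.* **Step 1: Codes.** Divide $\mathbb N$ into consecutive blocks, where block $\ell$ has $(\ell+1)\ell^2$ elements. Let $w$ have length $\ell$, and let $b<2^\ell$ be the integer with binary digits $w$. Define $c(w)\in\{0,1\}^{\mathbb N}$ by writing the digits of $1,b,\dots,b^\ell$ into block $\ell$, using $\ell^2$ places for each number, and putting zeros elsewhere.

A linear relation among codes of words of length $\ell$ implies the same relation among the vectors $(1,b,\dots,b^\ell)$. Different lengths occupy different blocks. By Vandermonde's determinant the codes are therefore nonzero and distinct, and for every $L\in\mathbb N$,
$$\text{any }L+1\text{ or fewer distinct words of length}>L\text{ have linearly independent codes.}\tag{3.3}$$

We shall put
$$p_w=\prod\nolimits_i\lambda_i^{c_i(w)}$$
with even integers $\lambda_i>\max\{1+1/\delta,\prod_{i'<i}\lambda_{i'}\}$. These addresses are distinct. To compute $p_w$, compute block $\ell$ of $c(w)$, start with $y=1$, and successively replace $y$ by $y+(\lambda_i-1)y\,\mathbf 1_{c_i(w)>0}$. This proves item (i) for any such choice of the $\lambda_i$.

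**Step 2: Algebraic relations.** Fix $s$, and put $P=2s^2$ and $L=sP$. Call a word *short* if its length is at most $L$, and *long* otherwise. For $d\le s$, the maps $\ell_1,\dots,\ell_s$ in Definition 2.1 have at most $P$ coefficients. Regard them as variables $\theta\in\mathbb R^P$. For $0\le m\le L-P$ introduce further variables $\pi\in\mathbb R^m$.

Choose $x\in\mathbb G_{d,s}$ and $j\le s$. Replace each of the first $j-1$ activations by one of the maps
$$t\mapsto0,\qquad t\mapsto t,\qquad t\mapsto t+\delta\big(1\pm(t-p)\big),\tag{3.4}$$
where $p$ is the address of a short word or one of the variables $\pi_i$. The argument of neuron $j$ becomes a polynomial $q(\theta,\pi)$. Only finitely many polynomials arise in this way.

Any $m+P+1$ polynomials in $m+P$ variables are algebraically dependent. For each $d$, each $m$, and each tuple $(q_0,\dots,q_P)$ of the above polynomials, we may thus fix a nonzero real polynomial $U$ with
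$$U\big(\pi_1,\dots,\pi_m,q_0(\theta,\pi),\dots,q_P(\theta,\pi)\big)\equiv0.\tag{3.5}$$
Let $\mathcal U_s$ be the finite set of these $U$. It depends only on the $\lambda_i$ in blocks $1,\dots,2s^3$.

**Step 3: Choice of the $\lambda_i$.** For a nonzero polynomial $U$, let $C(U)$ be the sum of the moduli of its coefficients divided by the smallest nonzero modulus. We proceed recursively. If $i$ lies in block $\ell$, then the sets $\mathcal U_s$ with $2s^3<\ell$ are already defined. Let $D_i\ge1$ bound the degrees of their members, and let $C_i\ge1$ bound their values $C(U)$. Choose an even integer $\lambda_i>1+1/\delta$ with
$$\lambda_i>C_i\Big(2\prod\nolimits_{i'<i}\lambda_{i'}\Big)^{2D_i}.\tag{3.6}$$

We claim that $U(t)\ne0$ whenever $U\in\mathcal U_s$ and $|t_j-p_{w_j}|<1$ for all $j$, where the $w_j$ are distinct long words.

Let $\nu\ne0$ be the difference of the exponent vectors of two monomials of $U$. Then $\sum_j|\nu_j|\le2\deg U$. Since $U$ has at most $L+1$ variables, (3.3) shows that $e=\sum_j\nu_jc(w_j)\ne0$. Let $i$ be the last index with $e_i\ne0$. It lies in a block $\ell>L$, so $\deg U\le D_i$ and $C(U)\le C_i$. After exchanging the two monomials we may assume $e_i\ge1$. As $t_j/p_{w_j}\in[1/2,2]$, (3.6) gives
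$$t^\nu\ge2^{-2D_i}\,\lambda_i\prod\nolimits_{i'<i}\lambda_{i'}^{-2D_i}>C(U).$$
Thus at $t$ the largest monomial exceeds every other one by a factor greater than $C(U)$. Its term dominates the sum of all other terms, which proves the claim.

**Step 4: Counting visits.** We show that each neuron visits at most $P$ long words which no earlier neuron visits. Suppose that neuron $j$ is the first to violate this. Let $w_1,\dots,w_m$ be the long words visited by earlier neurons. Then $m\le(j-1)P\le L-P$.

Let $\theta$ be the actual coefficients, and put $\pi_i=p_{w_i}$. On every input in $\mathbb G_{d,s}$, each earlier neuron acts by one of the maps (3.4). Hence there are polynomials $q_0,\dots,q_P$ as in Step 2 whose values at $(\theta,\pi)$ are at distance less than $1$ from the addresses of $P+1$ further distinct long words. Now (3.5) contradicts Step 3. The total number of visited long words is therefore at most $sP=2s^3$. ∎

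We fix such addresses for the rest of the article.

### 3.2 Decision tree representations

We use Warren's theorem [27] in the form given in [7]. If $K\ge P$, then $K$ real polynomials of degree at most $D\ge1$ in $P$ variables attain at most $(8eDK/P)^P$ sign vectors in $\{-,0,+\}^K$.

**Proposition 3.2.** *There is an absolute constant $c_0\in\mathbb N$ with the following property. Let $s\ge2$, let $d,n\le s$, and let $\sigma$ be a table. Then there is a set $\mathcal T$ of at most $2^{s^{c_0}}$ functions $T\colon\mathbb G_{d,s}\times\{0,1\}^W\to\mathbb R$ such that*

*(i) for all $T\in\mathcal T$ and $x\in\mathbb G_{d,s}$, the map $\tau\mapsto T(x,\tau)$ is computed by a decision tree which reads at most $n$ entries of $\tau$, and*

*(ii) for every table $\tau$ and every real-valued $\{a_\sigma,a_\tau\}$-network $\Phi$ on $\mathbb R^d$ with at most $n$ neurons, some $T\in\mathcal T$ satisfies $|\Phi(x)-T(x,\tau)|\le2^{-s}$ for all $x\in\mathbb G_{d,s}$ with $|\Phi(x)|\le2^s$.*

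*Proof of Proposition 3.2.* Let $L=2s^3$, and use the terms short and long as above. Delete the bumps of all long words from the activations of $\Phi$. Then restore, for each neuron, its bumps at the visited long words, using three rectifier neurons per bump. There are at most $L$ such words by Lemma 3.1, and the values on $\mathbb G_{d,s}$ are unchanged.

After padding with rectifiers, we obtain a network with $n'=s(1+3L)$ neurons of three types: $\mathfrak r$, truncated $a_\sigma$, and truncated $a_\tau$. At most $n$ neurons have the last type. Its coefficient vector $\theta$ has $O(s^8)$ entries.

Let $\mathcal M$ be the set of maps (3.4) in which $p$ is a short address. Let $E$ consist of the numbers $p_w$ and $p_w\pm1$ for short $w$, together with the multiples of $2^{-s}$ in $[-2^s,2^s]$. Both sets have $2^{O(s^3)}$ elements.

Choose $x\in\mathbb G_{d,s}$, $j\le n'+1$, and a list of $j-1$ maps from $\mathcal M$ to act as the first $j-1$ activations. The value of $\ell_j$ is then a polynomial $q(\theta)$ of degree at most $n'+1$. Consider all polynomials $q-e$ with $e\in E$. There are $2^{O(s^7)}$ of them, and they do not depend on $\tau$. By Warren's theorem they attain $2^{O(s^{15})}$ sign vectors.

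A sign vector and a list of types determine a decision tree for each $x$, as follows. Go through the neurons in order. The maps chosen so far specify a polynomial $q$, and the sign vector locates the current argument relative to $E$. This determines a map in $\mathcal M$ by which the neuron acts, with one exception. If the neuron has the last type and its argument lies in $(p_w-1,p_w+1)$ for a short $w$, we first read $\tau(w)$. At the end, the sign vector determines the largest multiple of $2^{-s}$ in $[-2^s,2^s]$ not exceeding the output. Return this number, or $0$ if there is none.

There are at most $3^{n'}2^{O(s^{15})}$ choices of types and sign vector. The resulting functions $T$ satisfy items (i) and (ii). ∎

## 4 From Monte Carlo algorithms to DNN approximations

In this section we prove Theorem 4.4. Its proof propagates no error through the algorithm. Instead, Lemma 4.3 replaces the data by nearby data which belong to the same class and can be evaluated exactly. The algorithm is then run on these.

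### 4.1 Well-posed problems and Monte Carlo algorithms

**Definition 4.1 (Well-posed problems).** Let $\kappa\in\mathbb N$, and write $B=(2d)^\kappa$. For every $d\in\mathbb N$ let $k=k_d\le B$ be a positive integer, and let $J_d\subseteq\mathbb R^k\times\mathbb R^{k\times d}$ be a closed convex set with
$$\{v:|v|\le1/B\}\subseteq J_d\subseteq\{v:|v|\le B\}.$$
Let $F_d$ be the set of Lipschitz functions $f\colon\mathbb R^d\to\mathbb R^k$ whose *jet* $(f,Df)$ lies in $J_d$ almost everywhere. A *well-posed problem* is a sequence of maps $\Lambda_d\colon F_d\to[-B,B]$ which satisfy (1.1). Its solutions are the functions $(S_df)(x)=\Lambda_d(f(x+\cdot))$.

These conditions persist when $\kappa$ is increased. Each $f\in F_d$ satisfies $|f(x)-f(x')|\le dB|x-x'|$. Hence
$$|x-x'|\le\big(dB(2d/\varepsilon)^\kappa\big)^{-1}\quad\Longrightarrow\quad|(S_df)(x)-(S_df)(x')|\le\varepsilon.\tag{4.1}$$

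For $\rho\ge1$ let $\chi_\rho(x)=\min\{1,\max\{0,2-|x|/\rho\}\}$. The product rule and convexity give, for $f\in F_d$ and $\eta>0$, that
$$\text{the jet of }\chi_\rho f\text{ is almost everywhere within }B/\rho\text{ of }J_d,\tag{4.2}$$
$$\text{every point within }\eta/B\text{ of }J_d\text{ lies in }(1+\eta)J_d.\tag{4.3}$$

**Definition 4.2 (Monte Carlo algorithms).** A *deterministic algorithm with $n\ge0$ evaluations* has the form $A(f)=\psi(f(z_1),\dots,f(z_n))$. Here $\psi$ is an arbitrary function, and each $z_i$ is an arbitrary function of the preceding values. Thus $A$ is defined for every $f\colon\mathbb R^d\to\mathbb R^k$.

A *Monte Carlo algorithm* is a family $(A_\omega)$ of such algorithms, indexed by a probability space, such that $\omega\mapsto A_\omega(f)$ is measurable for $f\in F_d$. It has *accuracy* $\varepsilon>0$ if
$$\mathbb P\big(|A_\omega(f)-\Lambda_d(f)|\le\varepsilon\big)\ge3/4\qquad\text{for all }f\in F_d.$$
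Let $\mathfrak n(d,\varepsilon)$ be the least $n$ for which this is possible.

The problem is *tractable* if $\mathfrak n$ is polynomial. It has *polynomial additive cost*, or *polynomial arithmetic cost*, if the $A_\omega$ can be chosen as additive, or arithmetic, programs of polynomial length with the subroutine $f$.

Random numbers are constants of the program $A_\omega$ and may have any distribution. In particular, multiplication by a random number is an additive instruction. By Markov's inequality, mean error $\varepsilon/4$ implies accuracy $\varepsilon$.

### 4.2 Exactly computable data

**Lemma 4.3.** *Let $d,R\in\mathbb N$, $m=120dB^3R$, $h=m^{-2}$, and $\Gamma=h\mathbb Z^d\cap Q_{2m}$. Call $g\colon\Gamma\to h\mathbb Z^k$ a sample of $f\in F_d$ if $|g-f|\le h$ on $\Gamma$. There exist a random variable $\zeta$ with finitely many values and additive programs $P_\zeta$, of length polynomial in $d$ and $R$, which call their subroutine only on $\Gamma$ and have the following properties. For every sample $g$ of any $f\in F_d$, the function $P_\zeta^g\colon\mathbb R^d\to\mathbb R^k$ computed with the subroutine $g$ satisfies*

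*(i) $|P_\zeta^g-f|\le1/R$ on $Q_R$, and*

*(ii) $\mathbb P(P_\zeta^g\in F_d)\ge15/16$.*

*Proof of Lemma 4.3.* Let $\eta=1/(4BR)$ and $\gamma=\eta/(3B)=10dB/m$. Put $f^*=\chi_mf$. Put $g^*=\chi_mg$ on $\Gamma$, and $g^*=0$ on the rest of $h\mathbb Z^d$. The partial derivatives of $f^*$ are bounded by $2B$, and $|g^*-f^*|\le h$ on $h\mathbb Z^d$. Hence the differences
$$\Delta_jg^*(v)=\big(g^*(v+he_j)-g^*(v)\big)/h$$
are bounded by $4B$.

**Step 1: Construction.** We interpolate $g^*$ on the Kuhn triangulation. For $x\in\mathbb R^d$ let $v_0=h\lfloor x/h\rfloor$. Let $j_1,\dots,j_d$ order the coordinates of $x-v_0$ decreasingly, and let $v_i=v_{i-1}+he_{j_i}$. The interpolant
$$I(x)=g^*(v_0)+\sum_{i=1}^d(x-v_0)_{j_i}\,\Delta_{j_i}g^*(v_{i-1})\tag{4.4}$$
is continuous and piecewise affine. Its value at $x$ is a convex combination of the $g^*(v_i)$.

Let $\zeta=(\zeta_1,\dots,\zeta_M)$ consist of independent uniform points of $\{0,h,\dots,(m-1)h\}^d$, where
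$$M=\big\lceil32B^2\gamma^{-2}\ln\big(32dk(7m^3)^d\big)\big\rceil.$$
Define
$$\hat f(x)=\frac1M\sum_{i=1}^MI(x+\zeta_i),\qquad P_\zeta^g=\frac{\hat f}{1+\eta}.$$

To evaluate $I$, first clip its argument to $Q_{2m+2}$, which does not change the value. Then round, sort, and call $g$ at the vertices clipped to $Q_{2m}$. This clipping is harmless because $\chi_m$ vanishes outside $Q_{2m}$. On the lattice, $\chi_m$ has values in $m^{-3}\mathbb Z$. Thus every product needed in (4.4) has a factor which is a fixed constant times an integer of polynomial size. Consequently $P_\zeta^g$ is computed exactly by an additive program of the asserted length.

**Step 2: Values.** The value $\hat f(x)$ is a convex combination of values $g^*(v)$ with $|v-x|\le1/m$. Therefore $|\hat f|\le2B$ and
$$|\hat f-f^*|\le h+2dB/m\le3dB/m.\tag{4.5}$$
On $Q_R$ we have $f^*=f$, and hence $|P_\zeta^g-f|\le2B\eta+3dB/m\le1/R$. This proves item (i).

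**Step 3: Derivatives.** Let $Y$ be uniform on $[0,1/m)^d$, and let $f^\circ(x)=\mathbb E[f^*(x+Y)]$. By (4.2) and convexity, the jet of $f^\circ$ is within $B/m\le\gamma$ of $J_d$. By (4.5), $|\hat f-f^\circ|\le5dB/m\le\gamma$.

For almost every $x$ and each $j$, (4.4) gives a lattice point $v$ with $|v-x|\le h$ and
$$\partial_j\hat f(x)=\frac1M\sum_{i=1}^M\Delta_jg^*(v+\zeta_i).\tag{4.6}$$
Let $Y'$ be $Y$ with its $j$-th coordinate set to zero, and let $Z'=h\lfloor Y'/h\rfloor$. Summation and integration in the $j$-th coordinate yield
$$\mathbb E[\Delta_jg^*(v+\zeta_1)]=m\,\mathbb E\big[g^*(v+Z'+e_j/m)-g^*(v+Z')\big],$$
$$\partial_jf^\circ(x)=m\,\mathbb E\big[f^*(x+Y'+e_j/m)-f^*(x+Y')\big].$$
Since $|v+Z'-x-Y'|\le2h$, these two vectors differ by at most $2m(h+4dBh)\le\gamma$.

By Hoeffding's inequality, a given component of the average in (4.6) deviates from its mean by more than $\gamma$ with probability at most $2\exp(-M\gamma^2/(32B^2))$. The summands vanish unless $v\in Q_{2m+1}$, which leaves at most $(7m^3)^d$ lattice points. With probability at least $15/16$, no such deviation occurs for any $v$, $j$, or component.

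In that event the jet of $\hat f$ is almost everywhere within $3\gamma=\eta/B$ of $J_d$. Item (ii) now follows from (4.3). ∎

### 4.3 A DNN approximation result for arbitrary Monte Carlo algorithms

**Theorem 4.4.** *Consider a well-posed problem.*

*(i) If it has polynomial additive cost and $a$ is admissible, then $(S_df_d)$ is $a$-approximable for all $a$-approximable data $f_d\in F_d$.*

*(ii) The same holds if it has polynomial arithmetic cost and $a$ is curved.*

*(iii) If it is tractable, then there is a table $\sigma$ such that $(S_df_d)$ is $\{a,a_\sigma\}$-approximable for every $a\in C(\mathbb R,\mathbb R)$ and all $a$-approximable data $f_d\in F_d$.*

*Proof of Theorem 4.4.* Fix $d$ and $\varepsilon$ with $1/\varepsilon\in\mathbb N$, and write $f=f_d$. Put
$$R_0=(2d/\varepsilon)^\kappa,\qquad R=R_0+1/\varepsilon+1,\qquad \beta=1/(dBR_0),\qquad X=\beta\mathbb Z^d\cap Q_{1/\varepsilon+1}.$$
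Note that $\ln\#X$ is polynomial.

It suffices to find a program of polynomial length, of the kind allowed in Lemma 2.4 and with subroutines of polynomial size, which is within $3\varepsilon$ of $S_df$ on $X$. Indeed, Lemma 2.4, Lemma 2.5, and (4.1) then give a network of polynomial size with error at most $6\varepsilon$ on $Q_{1/\varepsilon}$. Rescaling $\varepsilon$ gives the theorem.

Apply Lemma 4.3 with the above $R$. By hypothesis, an $a$-network $\Phi$ of polynomial size is within $h/2$ of $f$ on $Q_{2m}$. Rounding its values to $h\mathbb Z^k$ gives a sample $g$ of $f$. Hence $P_\zeta^g$ is computed exactly by an additive program of polynomial length which calls $\Phi$ only on $\Gamma$. By (1.1),
$$P_\zeta^g\in F_d\quad\Longrightarrow\quad|S_dP_\zeta^g-S_df|\le\varepsilon\ \text{ on }X.\tag{4.7}$$
Let $(A_\omega)$ be an algorithm of accuracy $\varepsilon$ as provided by the respective hypothesis.

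**Item (i).** Fix $\zeta$ with $\tilde f=P_\zeta^g\in F_d$. For every $x$, the translate $\tilde f(x+\cdot)$ belongs to $F_d$. Let $t$ be the least odd integer greater than $8\ln\#X$, and let $\omega_1,\dots,\omega_t$ be independent. By Hoeffding's inequality, the median of the numbers $A_{\omega_i}(\tilde f(x+\cdot))$ is within $\varepsilon$ of $(S_d\tilde f)(x)$, except with probability at most $e^{-t/8}<1/\#X$.

Some choice of $\omega_1,\dots,\omega_t$ therefore works for all $x\in X$. Compute this median, clip it to $[-B,B]$, and round it to $\varepsilon\mathbb Z$. By (4.7) this is the required additive program.

**Item (ii).** The same construction gives an arithmetic program, from which we must remove divisions. Represent each number as $p/q$ with $q>0$, and store the pair $(p,q)$. Sums, multiples, products, and selections take boundedly many instructions without division. The quotient of $(p,q)$ by $(p',q')$ is represented by $(pq'p',\,qp'^2)$ if $p'\ne0$, and by $(0,1)$ otherwise.

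The value $p/q$ itself is needed only for the arguments of $\Phi$ and for the final output. These values lie in $h\mathbb Z\cap[-2m,2m]$ and in $\varepsilon\mathbb Z\cap[-B,B]$, respectively. Both sets have polynomial cardinality. We recover the value by testing $p=yq$ for each candidate $y$.

**Item (iii).** Let $G$ be the set of all samples of members of $F_d$. Then $\#G\le(4B/h+1)^{k\#\Gamma}$. Let $t$ be the least odd integer greater than $18\ln(2\#X)$.

A *seed* is a list of $t$ pairs $(\zeta,\omega)$. Call it *good* for $g\in G$ if, for every $x\in X$, more than half of its pairs satisfy
$$P_\zeta^g\in F_d\qquad\text{and}\qquad\big|A_\omega\big(P_\zeta^g(x+\cdot)\big)-(S_dP_\zeta^g)(x)\big|\le\varepsilon.$$
An independent random pair satisfies these conditions with probability at least $\frac{15}{16}\cdot\frac34>\frac23$. By Hoeffding's inequality, a random seed is good for a given $g$ with probability at least $1/2$. Hence there is a list of $H=\lfloor\log_2\#G\rfloor+1$ seeds which contains a good seed for every $g\in G$. Fix such a list for each $(d,\varepsilon)$. An index in this list has polynomially many bits.

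Given an index and $x\in X$, consider the procedure which runs the $t$ algorithms and returns their median, clipped and rounded as in item (i). It reads polynomially many values of $g$, and we may pad it to read a fixed number of them. Each next reading point in $\Gamma$, and finally the result, is a function of
$$d,\quad 1/\varepsilon,\quad\text{the index},\quad x,\quad\text{the values read so far}.$$
This function does not depend on $a$ or $f$. Its arguments and its value have polynomially many bits.

Encode these arguments, together with a digit position $i$, by a word. Write $d$ and $1/\varepsilon$ first in self-delimiting form, and give the other fields fixed lengths depending on $(d,\varepsilon)$. Let $\sigma$ at this word be the $i$-th binary digit of the value. This defines one table for all $(d,\varepsilon)$, with unused entries set to zero.

For the given data, fix the index of a seed which is good for the sample $g$ obtained from $\Phi$. By Lemma 3.1(i) and (3.2), an additive program of polynomial length with the subroutines $a_\sigma$ and $\Phi$ carries out the procedure. By (4.7) its error on $X$ is at most $3\varepsilon$. ∎

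**Remark 4.5.** Neither (1.1) nor the auxiliary activation can be omitted. Apply Proposition 3.2 with $\sigma=\tau=0$ and $n=s=\lfloor2^{d/(2c_0)}\rfloor$. For large $d$ it yields a function $H_d\colon\{0,1\}^d\to\{0,1\}$ which no $\mathfrak r$-network with $s$ neurons approximates within $1/4$. Extend it by $H_d(x)=\mathfrak r\big(1-\min_{H_d(v)=1}|x-v|\big)$, an $\mathfrak r$-network with $O(d2^d)$ neurons. Let $J_d=\{v:|v|\le1\}$.

For $k_d=1$, the functional $\Lambda_d(f)=\min\{1,2^d|f(0)|\}$ has bounded additive cost but violates (1.1). The data $2^{-d}H_d$ are $\mathfrak r$-approximable, since the zero network serves for $\varepsilon\ge2^{-d}$. Their solutions $H_d$ are not.

For $k_d=d$, the functional $\Lambda_d(f)=H_d(f(0))$ is well-posed and has $\mathfrak n\le1$. The projections onto $[0,1]^d$ are $\mathfrak r$-approximable data. Their solutions equal $H_d$ on the unit cube.

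## 5 From DNN approximations to Monte Carlo algorithms

In this section we prove Theorem 5.2. A network for $S_df$ may depend on $f$ in any way, so it can simply store the answer at one point. We therefore place many independent hard instances at distant points. Lemma 5.1 shows that a fixed family of decision trees is very unlikely to solve most of them. Proposition 3.2 then permits a union bound over all networks.

### 5.1 A direct product estimate

The next lemma is an instance of the moment method in [13, 15].

**Lemma 5.1.** *Let $(g_y)_{y\in Y}$ be countably many independent random variables, each with finitely many values. Let $m\in\mathbb N$, $n\in\mathbb N_0$, and let $X\subseteq Y$ be finite with $\#X\ge16m(n+1)$. For $x\in X$ let $E_x$ be an event which a deterministic procedure decides by adaptively reading at most $n+1$ variables. Assume that $\mathbb P(E_x\mid(g_y)_{y\ne x})\le3/4$ almost surely. Then the probability that at least $\frac78\#X$ of these events occur is at most $(13/14)^m$.*

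*Proof of Lemma 5.1.* Let $V$ be the fraction of events which occur. Let $\xi_1,\dots,\xi_m$ be uniform on $X$, independent of each other and of the $g_y$. Then $\mathbb E[V^m]=\mathbb P(E_{\xi_1}\cap\dots\cap E_{\xi_m})$.

Decide these events one after another. The history before round $i$ fixes $\xi_1,\dots,\xi_{i-1}$ and the values of at most $m(n+1)$ variables. It imposes no condition on the other variables. The probability that $g_{\xi_i}$ has already been read is at most $1/16$. If it has not been read, then $E_{\xi_i}$ has conditional probability at most $3/4$. Hence $\mathbb E[V^m]\le(13/16)^m$, and Markov's inequality gives the assertion. ∎

### 5.2 Monte Carlo lower bounds are DNN lower bounds

**Theorem 5.2.** *Consider a well-posed problem, and let $\sigma$ be a table. Then there exist $c\in\mathbb N$, a table $\tau$, data $f_d\in F_d$, and nonempty finite sets $X_{d,j}\subseteq Q_{(2^{j+1}d)^c}$ such that the following hold for all $d\in\mathbb N$.*

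*(i) For every $\varepsilon\in(0,1]$, an $a_\tau$-network with at most $(2d\log_2(2/\varepsilon))^c$ neurons is within $\varepsilon$ of $f_d$ on $Q_{1/\varepsilon}$.*

*(ii) For every $j\in\mathbb N_0$, every $\{a_\sigma,a_\tau\}$-network $\Phi$ with fewer than $\mathfrak n(d,2^{2-j})$ neurons satisfies $|\Phi-S_df_d|>2^{-j}$ at more than one eighth of the points of $X_{d,j}$.*

*Proof of Theorem 5.2.* Let $c_0$ be as in Proposition 3.2. Increase $\kappa$ so that $R^{6c_0+25}\le2^R$ for all $R\ge2^\kappa$.

**Step 1: The table of a sequence of data.** Encode finite lists of signed binary integers as words, by doubling digits and inserting separators. Leading zeros are allowed. Given any data $f_d=(f_{d,i})_{i\le k_d}\in F_d$, put $\tau(w)=1$ if $w$ encodes a list $(d,i,\ell,y,z_1,\dots,z_d)$ with
$$f_{d,i}(2^{-\ell}z)\ge2^{-\ell}y.\tag{5.1}$$
Put $\tau(w)=0$ otherwise. Each entry of $\tau$ depends on at most one value of the data.

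For given $d$ and $\varepsilon$, let $\ell$ be minimal with $2^{-\ell}\le\varepsilon/(4dB)$. On $2^{-\ell}\mathbb Z^d\cap Q_{1/\varepsilon+1}$, binary search in $y$ finds $f_{d,i}$ within $2^{-\ell}$. By Lemma 3.1(i) and (3.2), this is an additive program with the subroutine $a_\tau$ whose length is polynomial in $d$ and $\log_2(2/\varepsilon)$. Lemmas 2.4 and 2.5, applied to each component, prove item (i), whatever the data. It remains to choose data which satisfy item (ii).

**Step 2: Placing the instances.** For $d\in\mathbb N$ and $j\in\mathbb N_0$ put
$$\varepsilon=2^{-j},\qquad R=(2d/\varepsilon)^\kappa,\qquad s=R^{6d},\qquad\rho=R^4,\qquad K=R^{6(c_0+3)},$$
$$X_{d,j}=4\rho\,\{K,K+1,\dots,2K-1\}^d,\qquad n=\mathfrak n(d,4\varepsilon)-1.$$
Then $\#X_{d,j}=s^{c_0+3}$. Since $8\rho K\le R^{6c_0+25}\le2^s$, the set $X_{d,j}$ lies in $\mathbb G_{d,s}$. It lies in the asserted cube once $c\ge\kappa(6c_0+25)$. If $n=-1$, item (ii) is vacuous for $(d,j)$, and we ignore this pair from now on.

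Two members of $F_d$ which agree on $(dBR)^{-1}\mathbb Z^d\cap Q_R$ differ by at most $1/R$ on $Q_R$. By (1.1), the values on this grid determine $\Lambda_d$ within $\varepsilon$. Hence
$$n+1\le(2dBR^2+1)^d\le s.\tag{5.2}$$

For $g\in F_d$ let $\bar g=(1+R^{-2})^{-1}\chi_\rho g$. By (4.2), (4.3), and $B\le R$, we have $\bar g\in F_d$. Moreover, $\bar g$ vanishes outside the interior of $Q_{2\rho}$, and $|\bar g-g|\le1/R$ on $Q_\rho$.

The cubes $x+Q_{2\rho}$, $x\in X_{d,j}$, have disjoint interiors and lie in the shell $\{2\rho K\le|y|\le8\rho K\}$. When $j$ increases by one, $\rho K$ grows by a factor of at least $16$. The shells are therefore disjoint. For any choice of *instances* $g_{d,j,x}\in F_d$, the locally finite sum
$$f_d=\sum_j\sum_{x\in X_{d,j}}\bar g_{d,j,x}(\cdot-x)\tag{5.3}$$
thus belongs to $F_d$. Here each bar is formed with the parameters of its own pair $(d,j)$. By (1.1),
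$$|(S_df_d)(x)-\Lambda_d(g_{d,j,x})|\le\varepsilon\qquad\text{for }x\in X_{d,j}.\tag{5.4}$$
Let $\tau$ be the table of these data. Each of its entries depends on at most one instance, which is determined by the word.

**Step 3: The law of the instances.** Fix $(d,j)$, and let $\mathcal T$ be the set from Proposition 3.2 for $s,d,n,\sigma$. Let $T\in\mathcal T$ and $x\in X_{d,j}$. Freeze all instances, in all dimensions, except $g=g_{d,j,x}$.

If a word refers in (5.1) to a point in the interior of $x+Q_{2\rho}$, then its entry is determined by one evaluation of $g$. Every other entry is a constant. Hence $T(x,\tau)=A(g)$ for a deterministic algorithm $A$ with $n$ evaluations and finite range. Let $\mathcal D$ be the set of all algorithms obtained in this way, where $T$, $x$, and the constant entries vary arbitrarily. It is finite, because the trees involve only finitely many words.

Partition $F_d$ into finitely many classes on which $\lfloor\Lambda_d/\varepsilon\rfloor$ and all $A\in\mathcal D$ are constant. Let $G$ contain one representative of each class. We claim that there is a probability measure $\mu_{d,j}$ on $G$ with
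$$\mu_{d,j}\big(\{g:|A(g)-\Lambda_d(g)|\le3\varepsilon\}\big)<3/4\qquad\text{for all }A\in\mathcal D.\tag{5.5}$$
Otherwise, the minimax theorem for finite games would give a random member of $\mathcal D$ which, for every $g\in G$, has error at most $3\varepsilon$ with probability at least $3/4$. By the choice of the classes it would have accuracy $4\varepsilon$ on all of $F_d$. This contradicts $n<\mathfrak n(d,4\varepsilon)$.

**Step 4: A union bound.** Choose all instances independently, with $g_{d,j,x}$ distributed according to $\mu_{d,j}$. Fix $(d,j)$. Say that $T\in\mathcal T$ *solves* $x\in X_{d,j}$ if
$$|T(x,\tau)-\Lambda_d(g_{d,j,x})|\le3\varepsilon.$$
This event is decided by reading at most $n+1$ instances. By (5.5), its conditional probability given all other instances is at most $3/4$.

Since $s\ge64$ and (5.2) holds, Lemma 5.1 applies with $m=s^{c_0+1}$. As $(13/14)^{10}<1/2$, the probability that some $T\in\mathcal T$ solves at least seven eighths of $X_{d,j}$ is at most
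$$2^{s^{c_0}}\,2^{-s^{c_0+1}/10}\le2^{-s}\le2^{-(d+j+2)}.$$
The sum of these bounds over $d\ge1$ and $j\ge0$ is $1/2$. We may therefore fix instances such that, for every pair $(d,j)$, every $T\in\mathcal T$ solves less than seven eighths of $X_{d,j}$.

**Step 5: Conclusion.** Let $\Phi$ be an $\{a_\sigma,a_\tau\}$-network with at most $n$ neurons, and let $T$ correspond to it by Proposition 3.2. Suppose that $x\in X_{d,j}$ and $|\Phi(x)-(S_df_d)(x)|\le\varepsilon$. Then $|\Phi(x)|\le B+1\le2^s$, and hence $|\Phi(x)-T(x,\tau)|\le2^{-s}\le\varepsilon$. By (5.4), $T$ solves $x$. Step 4 now proves item (ii). ∎

### 5.3 A characterization of Monte Carlo tractability

**Corollary 5.3.** *Consider a well-posed problem.*

*(i) Let $\sigma$, $c$, $\tau$, and $(f_d)$ be as in Theorem 5.2. For all $d\in\mathbb N$ and $\varepsilon\in(0,1]$, every $\{a_\sigma,a_\tau\}$-network within $\varepsilon$ of $S_df_d$ on $Q_{(2d/\varepsilon)^c}$ has at least $\mathfrak n(d,8\varepsilon)$ neurons.*

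*(ii) The problem is tractable if and only if there is a table $\sigma$ such that, for every $a\in C(\mathbb R,\mathbb R)$, all $a$-approximable data have $\{a,a_\sigma\}$-approximable solutions.*

*(iii) If, for every table $\tau$, all $a_\tau$-approximable data have $a_\tau$-approximable solutions, then the problem is tractable.*

*Proof of Corollary 5.3.* For item (i), apply Theorem 5.2(ii) with $\varepsilon\le2^{-j}<2\varepsilon$, and use that $\mathfrak n(d,\cdot)$ is nonincreasing.

The forward implication in item (ii) is Theorem 4.4(iii). For the reverse implication, apply Theorem 5.2 to the given $\sigma$. The resulting data are $a_\tau$-approximable, so their solutions are $\{a_\tau,a_\sigma\}$-approximable. Approximate the solutions at accuracy $(2d/\varepsilon)^{-c}$. These networks have polynomial size and are within $\varepsilon$ of $S_df_d$ on $Q_{(2d/\varepsilon)^c}$. By item (i), $\mathfrak n(d,8\varepsilon)$ is polynomial. The same argument with $\sigma=0$ proves item (iii). ∎

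**Remark 5.4.** Tractability also follows from the weaker type of conclusion used in [11]. Fix $q\ge1$. Suppose that the solutions are only required to have polynomial-size approximations in $L^1(\nu_d)$, for every sequence of probability measures whose $q$-th moments are polynomial in $d$. Let $\nu_d$ be the mixture of the uniform distributions on the sets $X_{d,j}$ with weights $w_j$ proportional to $2^{-(cq+1)j}$. Its $q$-th moment is polynomial in $d$. By Theorem 5.2(ii), an $L^1(\nu_d)$-error of at most $w_j2^{-j-3}$ requires $\mathfrak n(d,2^{2-j})$ neurons. Hence $\mathfrak n$ is again polynomial.

## 6 Partial differential equations (PDEs)

In this section we illustrate Theorem 4.4 in Corollary 6.1 and Theorem 5.2 in Corollary 6.2. Each proof consists of a stability estimate for the PDE and a statement about algorithms. Neither requires a further construction of networks.

### 6.1 Kolmogorov PDEs

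**Corollary 6.1.** *Let $T>0$, $K\in\mathbb N$, and let $a$ be admissible. Let $\varphi_d\colon\mathbb R^d\to\mathbb R$, $\mu_d\colon\mathbb R^d\to\mathbb R^d$, and $\Sigma_d\colon\mathbb R^d\to\mathbb R^{d\times d}$ be $a$-approximable. Assume, with respect to $\|\cdot\|$, that all three are bounded by $(2d)^K$, that $\varphi_d$ is $(2d)^K$-Lipschitz, and that $\mu_d$ and $\Sigma_d$ are $K$-Lipschitz. Let $u_d$ be the bounded viscosity solution of*
$$\partial_tu_d=\langle\mu_d,\nabla u_d\rangle+\tfrac12\operatorname{Trace}\big(\Sigma_d\Sigma_d^*\operatorname{Hess}u_d\big),\qquad u_d(0,\cdot)=\varphi_d.$$
*Then $(u_d(T,\cdot))$ is $a$-approximable.*

*Proof of Corollary 6.1.* The bounds on $f=(\varphi,\mu,\Sigma)$ define a class $F_d$ as in Definition 4.1. Let $dX_t=\mu(X_t)\,dt+\Sigma(X_t)\,dW_t$ with $X_0=0$ and a standard Brownian motion $(W_t)$. Put $\Lambda_d(f)=\mathbb E[\varphi(X_T)]$. By the Feynman–Kac formula, $S_df$ is the solution at time $T$.

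If $|f-g|\le1/R$ on $Q_R$, then $|f(x)-g(x)|\le(1+2(2d)^K|x|)/R$ for all $x$. The second moments of $X_t$ on $[0,T]$ are polynomial in $d$. Itô's isometry and Gronwall's inequality therefore give $|\Lambda_d(f)-\Lambda_d(g)|\le(2d)^C/R$, with $C$ depending only on $K$ and $T$. Thus (1.1) holds for large $\kappa$.

By the standard strong error estimate, the Monte Carlo Euler method with $N$ steps and $N$ paths has root mean square error at most $(2d)^{C'}N^{-1/2}$, uniformly on $F_d$. For fixed Brownian increments it is an additive program of length polynomial in $d$ and $N$. Theorem 4.4(i) applies. ∎

In contrast to [11, Theorem 4.5], the data here are bounded. On the other hand, the diffusion depends on the state, the error is uniform, the activation is general, and no Lipschitz or growth bounds are imposed on the approximating networks.

### 6.2 A Hamilton–Jacobi–Bellman PDE

Up to changes of sign, the next equation is the Hamilton–Jacobi–Bellman equation used as a test problem in [4]. We consider it with different initial values.

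**Corollary 6.2.** *There exist $c\in\mathbb N$, a table $\tau$, and $a_\tau$-approximable Lipschitz functions $f_d\colon\mathbb R^d\to\mathbb R$, with $|f_d|\le6d$ and $|\nabla f_d|\le6d$, such that the following holds. Let $u_d$ be the bounded solution of*
$$\partial_tu_d=\Delta u_d+\|\nabla u_d\|^2,\qquad u_d(0,\cdot)=f_d.$$
*For every $d\in\mathbb N$, every $a_\tau$-network within $1/24$ of $u_d(1,\cdot)$ on $Q_{(48d)^c}$ has at least $2^{d-1}$ neurons.*

*Proof of Corollary 6.2.* Let $J_d=\{v:|v|\le6d\}$, and let $Z$ be standard normal in $\mathbb R^d$. By the Cole–Hopf transformation, the solution at time $1$ is $S_df$ for
$$\Lambda_d(f)=\ln\mathbb E\big[\exp f(\sqrt2Z)\big].$$
We have $\mathbb P(\sqrt2Z\notin Q_R)\le2de^{-R^2/4}$ and $e^{-6d}\le e^f\le e^{6d}$. Hence $|f-g|\le1/R$ on $Q_R$ implies
$$|\Lambda_d(f)-\Lambda_d(g)|\le\ln\big(e^{1/R}+2de^{12d-R^2/4}\big)\le1/R+2de^{12d-R^2/4}.$$
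This gives (1.1) with $\kappa=4$.

For $v\in\{-1,1\}^d$ let $g_v(x)=6d\max\{0,1-|x-v|\}$. These functions belong to $F_d$ and are nonzero on disjoint sets. The density of $\sqrt2Z_1$ exceeds $e^{-2}$ on $[-3/2,3/2]$, and $g_v\ge3d$ on $v+Q_{1/2}$. Therefore $\Lambda_d(g_v)\ge3d-2d\ge1$, whereas $\Lambda_d(0)=0$.

For each $v$, an algorithm of accuracy $1/3$ must thus satisfy $A_\omega(g_v)\ne A_\omega(0)$ with probability at least $1/2$. For fixed $\omega$, an algorithm with $n$ evaluations does so for at most $n$ vectors $v$. It follows that $\mathfrak n(d,1/3)\ge2^{d-1}$. Corollary 5.3(i) with $\varepsilon=1/24$ gives the assertion. ∎
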